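\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}

\title{Learning Ising Models Beyond Trees, Without Finding Their Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every unfrustrated Ising model on $n$ variables and of treewidth $k$ can be learned to total variation distance $\eps$ in time $2^{O(k)}\poly(n/\eps)$. Here ``unfrustrated'' means ferromagnetic after flipping some spins, as every tree model is. The graph is unknown, and the couplings and external fields are arbitrary. The best earlier running time without assumptions on the parameters was $(n/\eps)^{O(k)}$. The result extends to dense graphs: the running time is polynomial in the size of the smallest tree tensor network or sum-product circuit that represents the distribution, even if the inputs of the circuit are arbitrary rapidly mixing distributions.

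The algorithm never finds such a representation. It outputs a sampler that stores training samples and recombines random pairs of them. An entropy argument shows that this blind process is, up to a polynomial, as effective as any recombination procedure designed with full knowledge of the model. For arbitrary Markov random fields and Bayesian networks of bounded order we prove the same guarantee, provided the learner is given a list of sets that contains the cuts of a good decomposition.
\end{abstract}

\section{Introduction}

A graphical model with a good tree decomposition supports exact inference, however strong its interactions are: treewidth $k$ costs time $2^{O(k)}\poly(n)$. One would like learning to cost no more. Daskalakis and Pan~\cite{DP} established this for Ising models on trees, with optimal sample complexity, and Bhattacharyya et al.~\cite{BGPV} treated larger alphabets. Daskalakis and Pan asked for similar guarantees, free of assumptions on the parameters, for Ising models, Markov random fields and Bayesian networks on more general graphs.

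The known algorithms pay in one of two ways. Those based on local regression~\cite{Bresler,VMLC,KM} have a cost that grows exponentially with the total strength of the interactions at a vertex; the guarantees of~\cite{DKY} likewise need bounds on the interactions. Those that allow arbitrary strengths search through candidate separators~\cite{NB,CG} and take time $(n/\eps)^{O(k)}$. The difficulty is that strong interactions freeze large groups of variables together. The data then fail to determine the graph, and a graph that fits the data may have much larger treewidth than the true one. We study the following problem.

\medskip\noindent
\begin{minipage}{\textwidth}\em
{\bf Learning Problem:} Given samples from a graphical model $P$ that has a tractable decomposition of size $\chi$, output in time $\poly(n,\chi,1/\eps)$ a generator, that is, a randomized circuit, whose output distribution $Q$ satisfies $\E\,\tv(P,Q)\le\eps$. The running time may not depend on the parameters of $P$.
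\end{minipage}
\medskip

Here $Q$ is the law of the generator's output once the training data are fixed, so replaying training samples does not solve the problem. The expectation is over the data and the learner's coins. By convexity and Hoeffding's inequality, mixing $O(\eps^{-2}\ln(1/\delta))$ independently trained generators gives error $2\eps$ with probability $1-\delta$.

We allow two kinds of decomposition, defined in Section~\ref{sec:decomp}. A \emph{layout of effective rank $\chi$} is a hierarchical partition of the variables whose cuts each carry at most $\log_2\chi$ bits of R\'enyi information. A \emph{circuit of size $\chi$} builds $P$ by mixtures and products from distributions whose Glauber dynamics mix rapidly.

\begin{theorem}[Main Theorem; see Theorem~\ref{thm:gen}]\label{thm:main}
There is an algorithm that, given $n,\chi,\eps$ and samples, solves the Learning Problem for every unfrustrated Ising model that has a layout of effective rank $\chi$ or a circuit of size $\chi$. It is told neither the graph nor the decomposition. In particular, unfrustrated Ising models of treewidth $k$, with arbitrary couplings and fields, are learnable in time $2^{O(k)}\poly(n/\eps)$.
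\end{theorem}

The time is thus polynomial up to treewidth $O(\log n)$. It is also polynomial for many models of treewidth $n-1$, such as hierarchical ferromagnets with an unknown hierarchy. The fields may have mixed signs. With such fields, sampling a general ferromagnet is \#BIS-hard even when its parameters are known~\cite{GJ}, and the algorithm of Liu and Yin for \#BIS takes time $\exp(\widetilde O(n^{1/3}))$~\cite{LY}.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{{\sc Learning by Recombination}}\label{alg}
\KwIn{sample access to $P$; a family $\cS$ of statistics $s(x,y)$; integers $M,T$; accuracy $\zeta$}
For each $s\in\cS$, learn to accuracy $\zeta$ a procedure $\widehat C_s$ that redraws a pair $(x,y)$ from $P\times P$ conditioned on the value of $s(x,y)$.\;
Draw and store $M$ fresh samples $x^1,\dots,x^M$.\;
\Return{\normalfont the following generator. Start from the stored samples and draw $t$ uniformly from $\{0,\dots,T-1\}$. Repeat $t$ times: pick $a\ne b$ and $s\in\cS$ uniformly, and replace $(x^a,x^b)$ by $\widehat C_s(x^a,x^b)$. Output $x^1$.}
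\end{algorithm}

The main statistic is the coordinatewise sum $x+y$. Conditioning on it cancels all external fields and leaves a zero-field ferromagnet, which can be both fitted and sampled efficiently. The challenge is to prove that recombination erases the identity of the stored samples.

\paragraph{A Nonconstructive Condition for Learning.}
We show in Theorem~\ref{thm:univ} that Algorithm~\ref{alg} succeeds whenever there \emph{exists} a short sequence of pair moves, each preserving some $s\in\cS$, that turns a population of samples into a fresh sample. The sequence may depend on $P$ in any way, may use hidden variables, and need not be computable. Exchanging any set of coordinates between $x$ and $y$ preserves $x+y$. So a single statistic stands in for all $2^n$ possible cuts, and the search for a decomposition disappears.

\paragraph{Frustrated Models and Higher Orders.}
For general models we cannot resample given $x+y$. We can, however, learn the exchange across any one specified cut by logistic regression. This yields a second result.

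\begin{theorem}[see Theorem~\ref{thm:gen}]\label{thm:second}
Let $P$ be any binary Markov random field with cliques of size at most $r$, or any binary Bayesian network of in-degree below $r$, on an unknown graph. Given a list $\mathcal C$ of sets that contains a layout of effective rank $\chi$, one can learn $P$ in time $\poly(n^r,|\mathcal C|,\chi,1/\eps)$.
\end{theorem}

\paragraph{Limits of the Results.}
Some restriction such as the bound on $\chi$ is needed in Theorem~\ref{thm:second}, because learning to sample general Ising models is cryptographically hard~\cite{RV}. The bound on $r$ also matters. A noisy parity has rank at most $2$ across every cut, and no efficient learner is known for it~\cite{Kearns,MR}. Our results fall short of those for trees in two respects: the output is a generator rather than a graphical model, and our polynomials are far from optimal. We also leave open the case in which the model is frustrated and no cuts are supplied.

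\paragraph{Paper Roadmap.}
Section~\ref{sec:prelim} has the definitions and the facts we quote. Section~\ref{sec:known} treats the simpler case of a known layout. Section~\ref{sec:general} removes this knowledge and proves both theorems. Section~\ref{sec:conc} lists open problems.

\paragraph{Comparison to Earlier Work.}
The closest dynamics are those of Caputo and Sinclair~\cite{CS}, who exchange spins between Ising configurations and prove rapid convergence at high temperature. Exchanges between replicas also appear in Houdayer's algorithm~\cite{Houdayer}, and the cancellation of fields is the classical duplicate-variable device~\cite{Lebowitz}. Koehler, Lee and Vuong~\cite{KLV} show that Glauber dynamics started from data samples well when there are polynomially many slow modes. Our models can have exponentially many, as a product of two-phase systems already does. Theorem~\ref{thm:univ} starts from the local stationarity principle of Liu et al.~\cite{LMRRW}, and Lemma~\ref{lem:layout} uses a soft covering argument in the style of Wyner~\cite{Wyner}. Learning an exchange is a form of contrastive estimation~\cite{GH}. What is new is the comparison of blind recombination with an arbitrary informed procedure, and the construction of such procedures at all temperatures.

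\section{Preliminaries}\label{sec:prelim}

\subsection{Models}

All distributions are on $\{\pm1\}^n$. We write $x_A$ for a restriction and $P_A$ for a marginal. Markov kernels act on the right, so $KK'$ means $K$ followed by $K'$.

An \emph{order-$r$ model} is a limit of distributions proportional to $e^{f}$, with $f$ a polynomial of degree at most $r$. This covers the models of Theorem~\ref{thm:second}, including those with zero probabilities. An \emph{unfrustrated Ising model} is a limit of distributions proportional to
\[
\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad\text{where } \omega_i\omega_jJ_{ij}\ge0 \text{ for all } i,j \text{, for some }\omega\in\{\pm1\}^n .
\]
Every tree Ising model is unfrustrated: choose the signs $\omega_i$ outward from a root.

\subsection{Layouts and Circuits}\label{sec:decomp}

\begin{definition}
For $A\subseteq[n]$ let
\[
\rho_A(x)=\frac{P(x)}{P_A(x_A)P_{A^c}(x_{A^c})},\qquad \chi(A)=\E_{x\sim P}\,\rho_A(x).
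\]
A \emph{layout} is a rooted binary tree with leaf set $[n]$. We identify each node with the set of leaves below it. The layout has \emph{effective rank} $\chi$ if $\chi(A)\le\chi$ for all its nodes $A$.
\end{definition}

\begin{lemma}\label{lem:rank}
The number $\chi(A)$ is at most the rank of the matrix $\big(P(x_A,x_{A^c})\big)_{x_A,x_{A^c}}$. A Markov random field of treewidth $k$ has a layout of effective rank $2^{k+1}$.
\end{lemma}
\begin{proof}
The matrix $P(a,c)/\sqrt{P_A(a)P_{A^c}(c)}$ has operator norm at most $1$ by Cauchy--Schwarz, and its squared Frobenius norm is $\chi(A)$. This proves the first claim.

For the second, root a tree decomposition, hang each variable as a leaf from the topmost bag containing it, and refine the result to a binary tree. Each node $A$ is then associated with a bag $S$: it consists of some variables of $S$, together with all variables hung in some of the child subtrees of $S$. Every edge leaving $A$ has an endpoint in $S$. So for each of the at most $2^{k+1}$ values of $x_S$, the corresponding part of the matrix has rank at most one.
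\end{proof}

A binary tree tensor network of bond dimension $\chi$ therefore gives a layout of effective rank $\chi$, even if its entries have mixed signs. As a dense example, suppose $J_{ij}$ depends only on the least common ancestor of $i$ and $j$ in some layout. Then each node $A$ interacts with the rest only through $\sum_{i\in A}x_i$, so the effective rank is at most $n+1$.

\begin{definition}
A \emph{circuit} is a rooted acyclic graph of gates. Each gate $g$ has a nonempty scope $V_g\subseteq[n]$ and defines a distribution $P_g$ on $\{\pm1\}^{V_g}$. The root defines $P$.
\begin{itemize}
\item A \emph{product gate} has two children whose scopes partition $V_g$, and defines their product.
\item A \emph{sum gate} has two children with scope $V_g$, and mixes them with weights $p_g$ and $1-p_g$.
\item An \emph{input gate} holds an arbitrary distribution.
\end{itemize}
The circuit has \emph{size} $\chi$ if it has at most $\chi$ gates and, at every input gate, $\chi$ steps of Glauber dynamics for $P_g$ come within total variation $1/4$ of $P_g$ from every start in its support.
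\end{definition}

With single variables as inputs, these are the usual sum-product networks~\cite{PD}. We take $\chi$ to be an integer throughout.

\subsection{Moves on Pairs}

For a statistic $s(x,y)$, let $C_s$ be the kernel that redraws the pair from $P\times P$ conditioned on the value of $s$. It preserves $P\times P$. A learned kernel $\widehat C_s$ has \emph{accuracy} $\zeta$ if
\[
\E\,\tv\big(\widehat C_s(u,\cdot),\,C_s(u,\cdot)\big)\le\zeta ,
\]
where the expectation is over the training and an independent $u\sim P\times P$. For a fixed learner the left side is continuous in $P$. Accuracy bounds proved uniformly for finite parameters therefore hold for limits too.

An involution $\iota$ on pairs gives the statistic $s_\iota(u)=\{u,\iota u\}$. The corresponding kernel moves from $(x,y)$ to $(x',y')=\iota(x,y)$ with probability
\begin{equation}\label{eq:swap}
\frac{P(x')P(y')}{P(x)P(y)+P(x')P(y')}
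\end{equation}
and stays put otherwise. If $\iota$ exchanges $x_A$ with $y_A$, we call this kernel the \emph{$A$-swap} and its statistic $s_A$. If $\iota$ flips $x_i$, we call the statistic $f_i$. Fixing $f_i$ amounts to fixing $y$ and all coordinates of $x$ other than $x_i$.

\subsection{Quoted Results}

\begin{fact}[Griffiths~\cite{Griffiths}]\label{f:gks}
In a zero-field Ising model with nonnegative couplings, each correlation $\E\,\sigma_i\sigma_j$ is nonnegative and nondecreasing in every coupling.
\end{fact}

\begin{fact}[Jerrum--Sinclair~\cite{JS}, Randall--Wilson~\cite{RW}]\label{f:js}
A zero-field Ising model with given nonnegative couplings can be sampled to total variation $\delta$ in time polynomial in the input length and $1/\delta$.
\end{fact}

\begin{fact}[{\cite[Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1]{VW}}]\label{f:vc}
Let $\psi$ take values in $\mathbb R^p$, let $F\ge0$, and let $h:\mathbb R\to[0,1]$ be monotone. For $m$ independent samples, the expected supremum over $\vartheta$ of the difference between the empirical and true means of $F(u)\,h(\langle\vartheta,\psi(u)\rangle)$ is $O\big(\sqrt{p\,\E F^2/m}\big)$.
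\end{fact}

\section{The Case of a Known Layout}\label{sec:known}

\begin{theorem}\label{thm:known}
Given a layout of effective rank $\chi$ for an order-$r$ model $P$, one can learn $P$ in time $\poly(n^r,\chi,1/\eps)$.
\end{theorem}

Fix $\gamma$ with $1/\gamma$ a positive integer, and put
\[
R=64\chi^2/\gamma^7,\qquad N=\chi/\gamma^4 .
\]
The \emph{layout procedure} uses one working sample $x$ and, for each of the $2n-1$ nodes $A$, a separate pool of $N$ blocks of $R$ samples. It visits the nodes in depth-first order, parents first. At node $A$ it picks a uniformly random block from the pool of $A$, and performs an $A$-swap between $x$ and each member of that block in turn. At the end it outputs $x$.

\subsection{Outline of the Proof}

If the partners were fresh samples, the swaps at $A$ would redraw $x_A$ given $x_{A^c}$ (Lemma~\ref{lem:refresh}). Since they come from a stored pool, $x_A$ is instead a copy of stored data. The two children of $A$ then overwrite this copy. It affects the result only through the information that crosses the cut of the first child. That information is small, so a pool of polynomial size reproduces its distribution (Lemma~\ref{lem:layout}). The errors add over the nodes and do not compound with depth. Finally, the probabilities~\eqref{eq:swap} can be learned with no bound on the parameters (Lemma~\ref{lem:logistic}).

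\subsection{The Detailed Proof}

Let $H_A$ be the kernel that redraws $x_A$ from $P(\cdot\mid x_{A^c})$. Let $K_A$ be the kernel that performs one $A$-swap between $x$ and a fresh $y\sim P$, and then discards the partner. Both preserve $P$ and leave $x_{A^c}$ unchanged.

\begin{lemma}\label{lem:refresh}
If $\chi(A)\le\chi$, then $\E_{x\sim P}\,\tv\big(K_A^R(x,\cdot),H_A(x,\cdot)\big)\le2\gamma$.
\end{lemma}
\begin{proof}
Write $x=(a,c)$ with $a=x_A$, and let $\rho=\rho_A$. Put $b=4\chi/\gamma^2$ and $\tilde\rho=\rho\,\mathbf 1[\rho\le b]$, and define
\[
\kappa(a,a')=\sum_{c'}P_{A^c}(c')\,\tilde\rho(a,c')\,\tilde\rho(a',c').
\]
Call $(c,a,a')$ \emph{good} if $\rho(a,c)\le b$, $\rho(a',c)\le b$ and $\kappa(a,a')\ge\gamma^2/2$.

Draw $(a,c)\sim P$ and then $a'\sim P(\cdot\mid c)$. By Markov's inequality, each of the first two conditions fails with probability at most $\gamma^2/4$. The probability that both hold and the third fails is
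\[
\sum_{a,a'}P_A(a)P_A(a')\,\kappa(a,a')\,\mathbf 1[\kappa(a,a')<\gamma^2/2]\le\gamma^2/2 .
\]
So the triple is good with probability at least $1-\gamma^2$. For a good triple, summing~\eqref{eq:swap} over partners $(a',c')$ shows that $K_A$ moves $(a,c)$ to $(a',c)$ with probability at least
\[
P(a'\mid c)\sum_{c'}P_{A^c}(c')\frac{\rho(a',c')\rho(a,c')}{\rho(a,c)\rho(a',c')+\rho(a',c)\rho(a,c')}
\;\ge\;P(a'\mid c)\,\frac{\kappa(a,a')}{2b^2}\;\ge\;\alpha\,P(a'\mid c),
\]
where $\alpha=\gamma^6/(64\chi^2)=1/(R\gamma)$.

A step of $K_A$ can therefore be realized as follows. With probability $\alpha$, propose $a'\sim P(\cdot\mid c)$, and move there if the triple is good. In all other cases, move according to the remainder of the kernel. The chain is stationary, so the probability that one of the $R$ steps makes a proposal that is not good is at most $R\alpha\gamma^2=\gamma$.

Now modify the chain so that its first proposal is always accepted. This changes the run with probability at most $\gamma$. In the modified chain, given the start and given that some proposal occurs, the final value of $a$ has law exactly $P(\cdot\mid c)$. No proposal occurs with probability $(1-\alpha)^R\le e^{-1/\gamma}\le\gamma$.
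\end{proof}

\begin{lemma}\label{lem:layout}
Let $Q$ be the law of the output of the layout procedure, given the working sample and all the pools. Then $\E\,\tv(P,Q)\le8n\gamma$.
\end{lemma}
\begin{proof}
Given the pools, let $U_A$ be the kernel of the step at node $A$, and let $G_A$ be the kernel of all the steps in the subtree of $A$. Thus $G_A=U_A$ at a leaf, and $G_A=U_AG_{A_1}G_{A_2}$ if $A$ has children $A_1,A_2$. Define
\[
e(A)=\E\,\tv\big(G_A(x,\cdot),H_A(x,\cdot)\big),
\]
with the expectation over the pools and an independent $x\sim P$. We show that $e(A)\le4\gamma$ at a leaf and $e(A)\le e(A_1)+e(A_2)+4\gamma$ otherwise. This suffices, because $H_{[n]}(x,\cdot)=P$.

Given $x$, the measure $U_A(x,\cdot)$ is an average of $N$ independent random probability measures, each with mean $K_A^R(x,\cdot)$. At a leaf these live on two points. The average is then within expected distance $1/(2\sqrt N)\le\gamma$ of its mean, and Lemma~\ref{lem:refresh} gives $e(A)\le3\gamma$.

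At an internal node, the input to $G_{A_2}$ has marginal law $P$ and is independent of the pools used by $G_{A_2}$. Replacing $G_{A_2}$ by $H_{A_2}$ therefore costs at most $e(A_2)$. Likewise, replacing $G_{A_1}$ by $H_{A_1}$ costs at most $e(A_1)$. Put $W=H_{A_1}H_{A_2}$. Since $H_AW=H_A$, Lemma~\ref{lem:refresh} shows that $K_A^RW$ is within expected distance $2\gamma$ of $H_A$. It remains to compare $U_AW$ with $K_A^RW$.

Let $c=x_{A^c}$. For configurations $u,z$ that equal $c$ outside $A$,
\[
W(u,z)=P(z_{A_1}\mid u_{A_2},c)\,P(z_{A_2}\mid z_{A_1},c)=\lambda(u,z)\,H_A(x,z),
\qquad \lambda(u,z)=\frac{P(z_{A_1}\mid u_{A_2},c)}{P(z_{A_1}\mid c)} .
\]
Draw $u\sim P$ and $z\sim W(u,\cdot)$. Then $v=(z_{A_1},u_{A_2},c)$ has law $P$, and
\[
\lambda(u,z)=\rho_{A_1}(v)\cdot\frac{P_{A_1}(v_{A_1})}{P(v_{A_1}\mid c)} .
\]
The two factors have means at most $\chi$ and $1$, so $\E\sqrt\lambda\le\sqrt\chi$ by Cauchy--Schwarz. With $\Lambda=\chi/\gamma^2$ we get $\Pr[\lambda>\Lambda]\le\gamma$.

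Split $W=W^-+W^+$ according to whether $\lambda\le\Lambda$. Each of $U_AW^+(x,\cdot)$ and $K_A^RW^+(x,\cdot)$ has expected mass at most $\gamma$. Given $x$, the number $U_AW^-(x,z)$ is an average of $N$ independent variables with values in $[0,\Lambda H_A(x,z)]$ and mean $q(z)=K_A^RW^-(x,z)$. Hence
\[
\E\sum_z\big|U_AW^-(x,z)-q(z)\big|\le\sum_z\sqrt{\frac{\Lambda H_A(x,z)\,q(z)}{N}}\le\sqrt{\Lambda/N}=\gamma .
\]
So $U_AW$ and $K_A^RW$ are within expected total variation $3\gamma/2$, which completes the recursion.
\end{proof}

\begin{lemma}\label{lem:logistic}
For an order-$r$ model and an efficiently computable involution $\iota$, the kernel $C_{s_\iota}$ can be learned to accuracy $\zeta$ in time $\poly(n^r,1/\zeta)$.
\end{lemma}
\begin{proof}
We may assume $P\propto e^{\langle\theta,\phi\rangle}$, where $\phi$ lists the $p\le(n+1)^r$ monomials of degree at most $r$. For $u=(x,y)$ and $\iota u=(x',y')$, let $\psi(u)=\phi(x)+\phi(y)-\phi(x')-\phi(y')$. Let $g(t)=1/(1+e^{-t})$ and $a_\vartheta(u)=g(\langle\vartheta,\psi(u)\rangle)$. By~\eqref{eq:swap}, the true kernel stays put with probability $a_\theta(u)$.

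Draw independent pairs $u_1,\dots,u_m$, and consider the concave function $\ell(\vartheta)=\frac1m\sum_j\ln a_\vartheta(u_j)$. We first show that some $\vartheta$ of polynomial bit length has $\ell(\vartheta)\ge\ell(\theta)-2/m$. If $\ell(\theta)\le\ell(0)$, take $\vartheta=0$. Otherwise every $t_j=\langle\theta,\psi(u_j)\rangle$ is at least $-m$, because $\ln g(t)\le\min(t,0)$. The linear system
\[
\langle\vartheta,\psi(u_j)\rangle\ge\lfloor m\min(t_j,m)\rfloor/m\qquad(j=1,\dots,m)
\]
is feasible and has data of polynomial bit length, so it has a solution of polynomial bit length. This solution works, since $\ln g$ is increasing, $1$-Lipschitz and nonpositive, and $\ln g(m)\ge-e^{-m}$. The ellipsoid method therefore finds, in polynomial time, some $\hat\theta$ with $\ell(\hat\theta)\ge\ell(\theta)-3/m$.

Put $w_\vartheta=\sqrt{a_\vartheta/a_\theta}$. Since $w\ge1+\ln w$, the empirical mean of $w_{\hat\theta}$ is at least $1-3/(2m)$. Grouping each $u$ with $\iota u$, and using $a_\vartheta(\iota u)=1-a_\vartheta(u)$, gives $\E[1/a_\theta]=2$ and
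\[
\E\,w_\vartheta=\E\Big[\sqrt{a_\vartheta a_\theta}+\sqrt{(1-a_\vartheta)(1-a_\theta)}\Big]\le1-\tfrac12\,\E(a_\vartheta-a_\theta)^2 .
\]
Fact~\ref{f:vc}, with $F=a_\theta^{-1/2}$ and $h=\sqrt g$, now yields $\E(a_{\hat\theta}-a_\theta)^2=O(\sqrt{p/m})$. So $m=O(p/\zeta^4)$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Take $\gamma=1/\lceil16n/\eps\rceil$, and run the layout procedure with swaps learned to accuracy $\zeta=\eps/(4nR)$ on separate data. In the exact procedure each of the at most $2nR$ swaps is applied to a pair with marginal law $P\times P$. The learned and exact runs can thus be coupled to agree except with probability $\eps/2$. Now apply Lemma~\ref{lem:layout}.
\end{proof}

\section{The General Case}\label{sec:general}

\begin{theorem}\label{thm:gen}
Suppose that $P$ has a layout of effective rank $\chi$ or a circuit of size $\chi$. With suitable $M,T,\zeta$, Algorithm~\ref{alg} achieves $\E\,\tv(P,Q)\le\eps$ in each of the following cases.
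\begin{enumerate}
\item[(i)] $P$ is an unfrustrated Ising model and $\cS=\{x+y,f_1,\dots,f_n\}$. The time is $\poly(n,\chi,1/\eps)$.
\item[(ii)] $P$ is an order-$r$ model and $\cS=\{s_A:A\in\mathcal C\}\cup\{f_1,\dots,f_n\}$, where $\mathcal C$ contains the nodes of the layout or the scopes of the circuit. The time is $\poly(n^r,|\mathcal C|,\chi,1/\eps)$.
\end{enumerate}
\end{theorem}

We deduce this from a general criterion. An \emph{annotation} of $P$ is a distribution $\widetilde P$ on pairs $(x,\text{label})$ whose first marginal is $P$. A \emph{population} is a list of $M$ such pairs, called replicas.

\begin{definition}\label{def:scheme}
A Markov kernel on populations is \emph{admissible} if it preserves $\widetilde P^{\otimes M}$ and, for some fixed $a\ne b$ and $s\in\cS$, it alters only replicas $a,b$ and leaves $s(x^a,x^b)$ unchanged.

An \emph{$(M,L,\eta)$-scheme} is a random sequence of at most $L$ admissible kernels, drawn independently of the population, with the following property. Apply it to a population drawn from $\widetilde P^{\otimes M}$. Then the law of the final $x^1$, given the initial population, is within expected total variation $\eta$ of $P$.
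\end{definition}

\begin{theorem}\label{thm:univ}
Let $P$ be any distribution on $\{\pm1\}^n$. If an $(M,L,\eta)$-scheme exists for some annotation of $P$, then the output of Algorithm~\ref{alg} satisfies
\[
\E\,\tv(P,Q)\le\eta+L\sqrt{2M^3n|\cS|/T}+T\zeta .
\]
\end{theorem}

\subsection{Outline of the Proof}

The information that the current population holds about the stored one starts below $Mn$ and never increases. At a random time, then, no further move $C_s$ can reduce it by much. Consequently, no move $C_s$ noticeably changes the joint law of the two populations. Admissible kernels inherit this property, because they randomize less than $C_s$ does. So running the whole scheme would barely change the joint law. But running the scheme makes $x^1$ nearly fresh, so $x^1$ must have been nearly fresh already.

After proving this, we construct a scheme for circuits; Section~\ref{sec:known} already gives one for layouts. We then show how to learn $C_{x+y}$.

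\subsection{The Detailed Proof}

\subsubsection{Blind Recombination Matches Every Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
First run the generator with the exact kernels $C_s$. Let $\bX_t$ be the list of $M$ configurations after $t$ steps. Each $\bX_t$ has law $\Pi=P^{\otimes M}$, so the learned and exact runs can be coupled to agree except with probability $T\zeta$. It remains to analyze the exact run.

Let $\nu_t$ be the law of $(\bX_0,\bX_t)$. All kernels below act on the second component. Put
\[
I_t=KL(\nu_t\,\|\,\Pi\times\Pi),\qquad\text{so that }0\le I_t\le Mn .
\]
Let $C$ denote $C_s$ applied to replicas $a,b$. It redraws the population from $\Pi$ given a statistic, so the chain rule for divergence gives
\[
I_t=KL(\nu_t\,\|\,\nu_tC)+KL(\nu_tC\,\|\,\Pi\times\Pi).
\]
Let $D_t$ be the sum of $KL(\nu_t\|\nu_tC)$ over the at most $M^2|\cS|$ choices of $(a,b,s)$. Since $\nu_{t+1}$ is the average of the measures $\nu_tC$, convexity gives $I_t-I_{t+1}\ge D_t/(M^2|\cS|)$. Summing over $t$,
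\begin{equation}\label{eq:diss}
\frac1T\sum_{t<T}D_t\le\frac{M^3n|\cS|}{T}.
\end{equation}

Fix $t$. Label each replica of $\bX_t$ independently from $\widetilde P(\cdot\mid x)$, and call the resulting joint law $\tilde\nu$. Let $K$ be admissible for $(a,b,s)$. Let $\widetilde C$ redraw the labeled replicas $a,b$ from $\widetilde P\times\widetilde P$ given $s(x^a,x^b)$. Then $\tilde\nu\widetilde C$ is obtained by labeling $\nu_tC$ in the same way, so Pinsker's inequality gives $\tv(\tilde\nu,\tilde\nu\widetilde C)\le\sqrt{D_t/2}$.

The kernel $K$ preserves $\widetilde P^{\otimes M}$, and it fixes both $s(x^a,x^b)$ and the other replicas. It therefore preserves the conditional law of $\widetilde P^{\otimes M}$ given these, which means $\widetilde CK=\widetilde C$. Hence
\[
\tv(\tilde\nu K,\tilde\nu)\le\tv(\tilde\nu K,\tilde\nu\widetilde CK)+\tv(\tilde\nu\widetilde C,\tilde\nu)\le\sqrt{2D_t}.
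\]
For admissible $K_1,\dots,K_L$, the measures $\tilde\nu K_j\cdots K_L$ and $\tilde\nu K_{j+1}\cdots K_L$ are thus within $\sqrt{2D_t}$ of each other. By the triangle inequality and convexity, running the scheme moves $\tilde\nu$ by at most $L\sqrt{2D_t}$.

Under $\tilde\nu$ the labeled population has law $\widetilde P^{\otimes M}$, and the scheme does not read $\bX_0$. So after the scheme, the pair $(\bX_0,x^1)$ is within $\eta$ of $\Pi\times P$. Before the scheme it was therefore within $\eta+L\sqrt{2D_t}$. This last distance equals the expected distance between $P$ and the law of $x^1$ at time $t$ given $\bX_0$. Average over $t$, using convexity of $\tv$, Jensen's inequality and~\eqref{eq:diss}.
\end{proof}

\subsubsection{A Scheme for Circuits}

\begin{lemma}\label{lem:circuit}
Suppose that $P$ has a circuit of size $\chi$, and that $\cS$ is as in Theorem~\ref{thm:gen}. For all $M\ge2$ and $\ell\ge1$ there is an $\big(M,\ \chi M+\ell\chi^2,\ \chi/\sqrt M+n2^{-\ell}\big)$-scheme.
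\end{lemma}
\begin{proof}
To sample from the circuit, start at the root, descend to both children of each product gate and to one random child of each sum gate, and sample the input gates reached. Use the visited gates and the choices made as the label. No gate is visited twice, because the children of a product gate have disjoint scopes.

Suppose that two replicas both visit $g$. \emph{Exchanging at $g$} trades their choices at and below $g$, together with their values on $V_g$. This is an involution that preserves the product of the two $\widetilde P$-weights. It also preserves $x+y$, the statistic $s_{V_g}$, and the set of replicas that visit $g$. For every sum gate, it preserves the number of replicas that make each of the two choices.

\emph{First phase.} Process the sum gates in topological order from the root. At gate $g$, for $b=2,\dots,M$, do the following: if replicas $1$ and $b$ both visit $g$, exchange them at $g$ with probability $1/j$, where $j$ is the number of replicas among $1,\dots,b$ that visit $g$. The exchange does not alter $j$, so each of these at most $\chi M$ kernels is admissible.

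This is reservoir sampling. If replica $1$ visits $g$, it ends up with the choice of a uniformly random visitor of $g$, and later steps do not alter that choice. Let $\hat\pi_g$ be the fraction of initial replicas that visit $g$, and let $\hat p_g$ be the fraction of those that choose the first child (or $0$ if there are none). Given the initial population, the final label of replica $1$ is distributed as in the circuit with weights $\hat p_g$.

Let $\pi_g$ be the true probability of visiting $g$. Coupling the choices gate by gate shows that the label is within total variation $\sum_g\pi_g|\hat p_g-p_g|$ of its true law. Moreover,
\[
\pi_g|\hat p_g-p_g|\le|\hat\pi_g(\hat p_g-p_g)|+|\hat\pi_g-\pi_g| .
\]
Each term on the right is the absolute value of an average of $M$ independent centered variables of variance at most $1/4$. The expected error is therefore at most $\chi/\sqrt M$.

\emph{Second phase.} For each input gate $g$, repeat $\ell\chi$ times: pick $i\in V_g$ uniformly and, if replica $1$ visits $g$, redraw $x^1_i$ from $P_g$ given the other coordinates in $V_g$. Each such kernel preserves $\widetilde P^{\otimes M}$ and $f_i(x^1,x^2)$, so it is admissible. Given the outcome of the first phase, the values at the at most $n$ visited input gates end up independent, each within $2^{-\ell}$ of its $P_g$.
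\end{proof}

\subsubsection{Learning to Resample Given the Sum}

\begin{lemma}\label{lem:ferro}
For every unfrustrated Ising model, $C_{x+y}$ can be learned to accuracy $\zeta$ in time $\poly(n,1/\zeta)$.
\end{lemma}
\begin{proof}
We may assume that the parameters are finite. Let $X,Y\sim P$ be independent, let $D=\{i:X_i\ne Y_i\}$, and let $\sigma=X_D$. The sum $X+Y$ determines $D$ and both configurations outside $D$, and $Y_D=-\sigma$. In $P(X)P(Y)$, the fields on $D$ cancel, as do the couplings between $D$ and its complement. So given the sum, $\sigma$ has law
\[
\mu_{J,D}(\sigma)\propto\exp\Big(2\sum_{i<j,\ i,j\in D}J_{ij}\sigma_i\sigma_j\Big).
\]
After flipping spins by $\omega$, this is a zero-field ferromagnet. Fix a small $\tau\le1/2$ and put $B=\ln(1/\tau)$.

\emph{Step 1: signs.} We have $\mathrm{Cov}(X_i,X_j)=2\,\E\big[\mathbf 1[i,j\in D]\,\sigma_i\sigma_j\big]$. Deleting all other couplings and applying Fact~\ref{f:gks} gives
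\begin{equation}\label{eq:cov}
\omega_i\omega_j\,\mathrm{Cov}(X_i,X_j)\ge2\Pr[i,j\in D]\,\tanh(2|J_{ij}|).
\end{equation}
Estimate all covariances to within $\tau$. With $\poly(n,1/\tau)$ samples this fails with probability at most $\tau$; assume that it succeeds. An estimate that exceeds $\tau$ in absolute value has sign $\omega_i\omega_j$. Choose $\hat\omega\in\{\pm1\}^n$ consistent with all these signs. Then $\hat\omega_i\hat\omega_j\ne\omega_i\omega_j$ implies $|\mathrm{Cov}(X_i,X_j)|\le2\tau$.

\emph{Step 2: a bounded model.} Obtain $J'$ from $J$ by setting the couplings of those pairs to zero and clipping the others to $[-B,B]$. Then $J'$ lies in the known box
\[
\mathcal B=\{J'':\ 0\le\hat\omega_i\hat\omega_jJ''_{ij}\le B\text{ for all }i<j\}.
\]
In a zero-field ferromagnet, write the factor of one edge as $1+t\sigma_i\sigma_j$ with $t\in[0,1]$. Let $c\ge0$ be the correlation of its endpoints when $t=0$. The endpoints disagree with probability $(1-c)(1-t)/(2+2tc)$, which is $\frac12$-Lipschitz in $t$. The conditional law given $\sigma_i\sigma_j$ does not depend on $t$. Changing one coupling at a time therefore gives
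\[
\E_D\,\tv(\mu_{J,D},\mu_{J',D})\le\frac12\sum_{i<j}\Pr[i,j\in D]\,\big(\tanh2|J_{ij}|-\tanh2|J'_{ij}|\big)\le n^2\tau .
\]
Here we used~\eqref{eq:cov} for the deleted couplings, and $1-\tanh2B\le2\tau^4\le\tau$ for the clipped ones.

\emph{Step 3: fitting.} The loss $-\ln\mu_{J'',D}(\sigma)$ is convex in $J''$. On $\mathcal B$ it takes values in $[0,\ell_0]$, where $\ell_0=n+2n^2B$. Let $F$ be its expectation over the data. One fresh pair and one sample $\sigma'\sim\mu_{J'',D}$ give an unbiased estimate of $\nabla F$. Its entries are $2(\sigma'_i\sigma'_j-\sigma_i\sigma_j)$ for $i,j\in D$, and its norm is at most $4n$. The box has diameter at most $nB$.

Run $m$ steps of averaged projected stochastic gradient descent, drawing each $\sigma'$ to total variation $1/m^2$ by Fact~\ref{f:js}. The standard bound for this method, plus the probability $1/m$ of a sampling error, gives $\widehat J\in\mathcal B$ with
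\[
\E F(\widehat J)-F(J')\le4n^2B/\sqrt m+\ell_0/m .
\]
By Step 2, drawing $\sigma$ from $\mu_{J',D}$ instead of $\mu_{J,D}$ changes $F$ by at most $\ell_0n^2\tau$ anywhere on $\mathcal B$. Hence
\[
\E\,KL(\mu_{J',D}\,\|\,\mu_{\widehat J,D})\le4n^2B/\sqrt m+\ell_0/m+2\ell_0n^2\tau .
\]
The learned kernel draws $\sigma$ from $\mu_{\widehat J,D}$, again by Fact~\ref{f:js}, and sets $X_D=\sigma$ and $Y_D=-\sigma$. By Step 2 and Pinsker's inequality, it has accuracy $\zeta$ once $1/\tau$ and $m$ are large enough polynomials in $n/\zeta$.
\end{proof}

\subsubsection{Bounding the Distance between $P$ and $Q$}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Suppose first that $P$ has a layout of effective rank $\chi$. An $A$-swap preserves $P\times P$, the sum $x+y$, and $s_A$. It is therefore admissible, with trivial labels, in both (i) and (ii). The layout procedure picks its blocks independently of the samples. By Lemma~\ref{lem:layout} with $\gamma=1/\lceil16n/\eps\rceil$, it is an $(M,L,\eps/2)$-scheme with $M=1+(2n-1)NR$ and $L=(2n-1)R$.

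If instead $P$ has a circuit of size $\chi$, apply Lemma~\ref{lem:circuit} with $M=\lceil16\chi^2/\eps^2\rceil$ and $\ell=\lceil\log_2(4n/\eps)\rceil$. This also gives a scheme of error $\eps/2$.

Unused replicas do no harm, so let $M$ and $L$ be the larger of the two respective values. Both are $\poly(n,\chi,1/\eps)$ and depend on nothing else. Put
\[
T=\lceil32L^2M^3n|\cS|/\eps^2\rceil,\qquad\zeta=\eps/(4T).
\]
Theorem~\ref{thm:univ} gives $\E\,\tv(P,Q)\le\eps/2+\eps/4+\eps/4$. The kernels for $s_A$ and $f_i$ are learned by Lemma~\ref{lem:logistic}, with $r=2$ in case (i). The kernel for $x+y$ is learned by Lemma~\ref{lem:ferro}. This gives the stated running times.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:second} follow, with Lemma~\ref{lem:rank} supplying the statement about treewidth.

\section{Conclusion and Future Work}\label{sec:conc}

For unfrustrated Ising models, the mere existence of a small tree decomposition, tensor network or circuit makes learning efficient, whatever the parameters are. For other models of bounded order, a list of candidate cuts suffices.

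Three problems remain. The first is whether frustrated Ising models of treewidth $k$ on an unknown graph can be learned in time $f(k)\poly(n/\eps)$. By Theorem~\ref{thm:univ}, it would be enough to learn a small family of pair moves whose statistics are preserved by the swaps of some good layout. The second is whether \emph{every} unfrustrated Ising model has a scheme of polynomial length. If so, Algorithm~\ref{alg} already learns to sample a \#BIS-hard family in polynomial time. The third is to reach the optimal sample complexity that is known for trees.

\end{document}
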